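\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\AL}{\mathcal L^{\mathrm a}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries Sharp elasticity thresholds for safeguarded\\ augmented Lagrangian methods under error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

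\begin{document}
\maketitle

\begin{abstract}
We determine how fast the safeguard of an augmented Lagrangian method may grow if all feasible accumulation points that satisfy a local error bound are to be stationary. For constraints with locally Lipschitz continuous derivatives, this guarantee holds if and only if the radius of the safeguard is $o(\upsilon^{-1/3})$ as the penalty parameter $\upsilon$ tends to zero. With equality constraints only, the condition is $o(\upsilon^{-1/2})$. We obtain a necessary and sufficient condition for every other modulus of continuity as well. Below the threshold, the stationarity theorem of Birgin, De Marchi, and Mehlitz therefore holds with an error bound in place of strong quasinormality, and without its assumption on the iterates. At and above the threshold, the guarantee fails for a univariate polynomial program. This answers a question of Kanzow and Kr\"uger. We also settle a question of Birgin, De Marchi, and Mehlitz about equality constraints, and we bound the number of iterations needed to come close to a feasible point that is nearly stationary with a bounded multiplier.

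\medskip
\noindent\textbf{AMS MSC.} 49J53, 65K05, 65Y20, 90C30.
\end{abstract}

\section{Introduction}

This paper deals with the nonlinear program
\begin{equation}\label{eq:NLP}\tag{NLP}
\operatorname*{minimize}_x\quad f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0
\end{equation}
with continuously differentiable data $f\colon\R^n\to\R$, $g\colon\R^n\to\R^m$, and $h\colon\R^n\to\R^\ell$.

An augmented Lagrangian method (ALM) \cite{Hestenes,Powell} treats \eqref{eq:NLP} through a sequence of unconstrained subproblems, each determined by a penalty parameter $\upsilon_k>0$ and a multiplier estimate. A rigid safeguard keeps the estimates in a fixed compact set \cite{ABMS,BMbook}. Birgin, De Marchi, and Mehlitz \cite{BDM} analyzed an elastic safeguard. Whenever the penalty parameter is multiplied by $\gamma\in(0,1)$, their safeguarding set is enlarged by the factor $\eta/\gamma$, where $\eta\in(\gamma,\sqrt\gamma)$.

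The most general stationarity theorem of \cite[\S3.3]{BDM} has two hypotheses. One is extended strong quasinormality at the accumulation point. The other is a sign condition on the iterates, which is verified there for convergent runs whose equality constraints are safeguarded rigidly. The rigid method needs much less: a feasible accumulation point is stationary as soon as it satisfies a local error bound \cite{AHPS,KK}. Kanzow and Kr\"uger \cite[\S6]{KK} asked whether the elastic method has this property, too.

\paragraph*{Contribution}
The answer depends on the growth of the safeguard, and we determine this dependence exactly. Suppose that the safeguarding set has been scaled by $r_j$ after $j$ penalty updates, and that $g'$ and $h'$ have modulus of continuity $\omega$. Theorems~\ref{thm:main} and~\ref{thm:sharp} show that the error bound guarantees stationarity if and only if
\[
r_j\,\omega(\gamma^jr_j^2)\to0 .
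\]
For problems without inequality constraints, the exact condition is $r_j\,\omega(\gamma^jr_j)\to0$. For the method of \cite{BDM}, where $r_j=(\eta/\gamma)^j$, these conditions read as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
$g'$ and $h'$ & general constraints & equality constraints only\\ \hline
locally Lipschitz continuous & $\eta<\gamma^{2/3}$ & $\eta<\gamma^{1/2}$\\
locally $\nu$-H\"older continuous & $\eta<\gamma^{(1+\nu)/(1+2\nu)}$ & $\eta<\gamma^{1/(1+\nu)}$\\
merely continuous & rigid safeguard only & rigid safeguard only
\end{tabular}
\end{center}
Sufficiency requires no sign condition, no convergence of the whole sequence, and no particular choice of the estimates. Necessity persists when the estimates are chosen by projection and the subproblems are solved to exact local optimality.

The experiments in \cite{BDM} use $\gamma=0.1$ and $\eta\in\{0.2,0.3\}$. As $0.1^{2/3}\approx0.215$, the first value retains the stationarity guarantee of the rigid method for smooth problems, and the second does not.

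We add two further results. Theorem~\ref{thm:QN} shows that the rigid treatment of equality constraints in \cite[\S3.3]{BDM} is unnecessary, which was left open there. Theorem~\ref{thm:complexity} is a quantitative version of Theorem~\ref{thm:main}.

\paragraph*{Outline}
Section~\ref{sec:framework} states the algorithm. Section~\ref{sec:convergence} contains the convergence results and the proof of their sharpness, and Section~\ref{sec:complexity} the iteration bounds. Polynomial examples are given in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes.

\subsection{Literature review}

\paragraph*{Rigid safeguards and weak regularity}
Feasible accumulation points of the rigid ALM are approximately stationary \cite{BMbook}, and hence stationary under the cone-continuity property \cite{AMRS}. The computed multipliers are bounded under quasinormality \cite{AFSS}. The closest predecessor of our positive result is due to Andreani, Haeser, Prado, and Secchin \cite{AHPS}. For constraints with locally Lipschitz derivatives, they proved that the error bound is the weakest constraint qualification that keeps the computed multipliers bounded, and that it is equivalent to a Polyak--{\L}ojasiewicz inequality for the infeasibility measure. Kanzow and Kr\"uger \cite{KK} extended the convergence theorem to locally Lipschitz objectives. These proofs pass to the limit in a bounded multiplier sequence, which an elastic method need not produce.

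\paragraph*{Elastic safeguarding}
Growing safeguards were introduced by De Marchi, Hoheisel, and Mehlitz \cite{DHM} for convex problems and carried over to \eqref{eq:NLP} in \cite{BDM}. Strong quasinormality comes from the work of Birgin, Haeser, Maculan, and Ramirez \cite{BHMR}. Approximate stationarity of feasible accumulation points is also proved in \cite{BDM}, so cone-continuity suffices for the elastic method. Neither condition follows from the error bound. For instance, $h(x)=(x_1,x_1x_2)$ satisfies the error bound at the origin and violates both.

\paragraph*{Variational tools}
It is classical that an error bound yields multipliers of controlled size, see \cite{Clarke,GY}. We combine this with a perturbation argument in the spirit of Br{\o}ndsted and Rockafellar \cite{BR} and Ekeland \cite{Ekeland}. The resulting criterion, Proposition~\ref{prop:criterion}, resembles the complementary approximate KKT condition of \cite{AMS}, but it involves a higher power of the multiplier.

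\paragraph*{Complexity analysis}
Bounds of order $\log^2(1/\epsilon)$ on the number of outer iterations appear in \cite{BM} for rigid and in \cite[\S4]{BDM} for elastic safeguards. They need no constraint qualification and allow multipliers that blow up as $\epsilon\to0$. Section~\ref{sec:complexity} uses their counting argument.

\subsection{Notation}

Norms are Euclidean, $B_t(x)$ is the closed ball of radius $t$ around $x$, and $x^k\to_K\bar x$ denotes convergence along an infinite set $K\subseteq\N$. For a closed convex set $C$, the projection onto $C$ is $P_C$, and the normal cone at $z\in C$ is $N_C(z)=\{y\mid\ip{y}{z'-z}\le0\ \forall z'\in C\}$. The graph of $N_C$ is closed.

A \emph{modulus} is a continuous, concave, strictly increasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It is subadditive and satisfies
\begin{equation}\label{eq:scaling}
\min\{1,a\}\,\omega(t)\le\omega(at)\le\max\{1,a\}\,\omega(t)\qquad\forall a,t\ge0 .
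\end{equation}
A mapping $c$ is \emph{$C^{1,\omega}$ near $\bar x$} if $\norm{c'(x)-c'(w)}\le L\,\omega(\norm{x-w})$ for some $L>0$ and all $x,w$ near $\bar x$. Every continuously differentiable mapping has this property for some modulus.

\section{Augmented Lagrangian framework}\label{sec:framework}

Section~\ref{sec:foundations} collects the basic formulas and defines the error bound. Section~\ref{sec:elastic} states the method with a general growth law for the safeguard.

\subsection{Foundations}\label{sec:foundations}

Put $c:=(g,h)$ and $C:=(-\infty,0]^m\times\{0\}^\ell$. The feasible set and the infeasibility measure are
\[
X:=\{x\in\R^n\mid c(x)\in C\},\qquad \F(x):=\tfrac12\dist^2(c(x),C).
\]
A point $x\in X$ is \emph{stationary} if $\nabla f(x)+c'(x)^\top y=0$ for some multiplier $y=(\mu,\lambda)\in N_C(c(x))$. These are the KKT conditions of \eqref{eq:NLP}. The augmented Lagrangian is
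\[
\AL_\upsilon(x,y):=f(x)+\frac1{2\upsilon}\dist^2(c(x)+\upsilon y,C).
\]
Given $\upsilon_k>0$, $\varepsilon_k\ge0$, and an estimate $\hat y^k=(\hat\mu^k,\hat\lambda^k)$, an ALM computes a point $x^k$ with
\begin{equation}\label{eq:sub}
\norm{\nabla_x\AL_{\upsilon_k}(x^k,\hat y^k)}\le\varepsilon_k
\end{equation}
and sets
\begin{equation}\label{eq:update}
z^k:=P_C(c(x^k)+\upsilon_k\hat y^k),\qquad y^k:=\hat y^k+(c(x^k)-z^k)/\upsilon_k .
\end{equation}
In components, $\mu^k=\max\{0,\hat\mu^k+g(x^k)/\upsilon_k\}$ and $\lambda^k=\hat\lambda^k+h(x^k)/\upsilon_k$. With $v^k:=c'(x^k)^\top y^k$ and $W_k:=\norm{c(x^k)-z^k}$, we have
\begin{equation}\label{eq:basic}
y^k\in N_C(z^k),\qquad\norm{\nabla f(x^k)+v^k}\le\varepsilon_k,\qquad\dist(c(x^k),C)\le W_k=\upsilon_k\norm{y^k-\hat y^k}.
\end{equation}
The progress measure of \cite{BDM} is $V_k:=\upsilon_k\max\{\norm{\mu^k-\hat\mu^k},\norm{\lambda^k-\hat\lambda^k}\}$. It satisfies $V_k\le W_k\le\sqrt2\,V_k$.

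\begin{definition}
The \emph{error bound} holds at $\bar x\in X$ with constant $\kappa>0$ if $\dist(x,X)\le\kappa\dist(c(x),C)$ for all $x$ near $\bar x$. The \emph{extended error bound} holds at $\bar x\in\R^n$ if either $\nabla\F(\bar x)\ne0$, or $\bar x\in X$ and the error bound holds at $\bar x$.
\end{definition}

The error bound holds for affine constraints \cite{Hoffman} and under the Mangasarian--Fromovitz constraint qualification (MFCQ) \cite{Robinson}. Lemma~\ref{lem:QN} will show that extended strong quasinormality implies the extended error bound.

\subsection{Elastic safeguarding}\label{sec:elastic}

Given $\gamma\in(0,1)$, a \emph{growth law} is a nondecreasing sequence $\{r_j\}$ with $r_0=1$ and $\gamma^jr_j\to0$. Below, $u(k)$ counts the penalty updates made before iteration $k$.

\begin{algorithm}\label{alg}
Choose $\upsilon_0>0$, $\tau,\gamma\in(0,1)$, a nonempty compact set $Y\subseteq\R^{m+\ell}$, and a growth law $\{r_j\}$. Put $V_{-1}:=+\infty$ and $u(0):=0$. For $k=0,1,2,\dots$:
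\begin{enumerate}[itemsep=0pt]
\item Put $\upsilon_k:=\gamma^{u(k)}\upsilon_0$ and $\varrho_k:=r_{u(k)}$, and pick $\hat y^k\in\varrho_kY$.
\item Compute $x^k$ satisfying \eqref{eq:sub}, and define $z^k$ and $y^k$ by \eqref{eq:update}.
\item If $V_k\le\tau V_{k-1}$, put $u(k+1):=u(k)$. Otherwise, put $u(k+1):=u(k)+1$.
\end{enumerate}
\end{algorithm}

The \emph{geometric law} is $r_j=(\eta/\gamma)^j$ with $\eta\in[\gamma,1)$. It gives the rigid method for $\eta=\gamma$ and \cite[Alg.~2.2]{BDM} for $\eta\in(\gamma,\sqrt\gamma)$. We speak of the \emph{projection rule} if $Y$ is a box containing the origin and $\hat y^k=P_{\varrho_kY}(y^{k-1})$ for all $k\ge1$. The standard choice is
\begin{equation}\label{eq:box}
Y=[0,\zeta]^m\times[-\zeta,\zeta]^\ell,\qquad\zeta>0 .
\end{equation}

Every run falls into one of two cases. Either $u(k)$ is eventually constant, and then $W_k\to0$ by Step~3. Or $u(k)\to\infty$, and then $\upsilon_k\to0$ and $\upsilon_k\hat y^k\to0$.

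\section{Convergence analysis}\label{sec:convergence}

After four lemmas, we prove sufficiency of the growth conditions in Section~\ref{sec:sufficient} and their necessity in Section~\ref{sec:necessary}. Section~\ref{sec:QN} returns to strong quasinormality.

The first two lemmas are known, see \cite[Thm~3.6]{BDM} and \cite{Clarke,GY}, respectively. We include their short proofs.

\begin{lemma}\label{lem:feas}
Consider a run of Algorithm~\ref{alg} with $\varepsilon_k\to0$ and $x^k\to_K\bar x$. Then $\nabla\F(\bar x)=0$ and $z^k\to_KP_C(c(\bar x))$.
\end{lemma}
\begin{proof}
If $W_k\to0$, then $\bar x\in X$ and both claims follow. Otherwise, $\upsilon_k\to0$ and $\upsilon_k\hat y^k\to0$, which gives the second claim. We have $\nabla\F(x)=c'(x)^\top(I-P_C)(c(x))$ and $\upsilon_ky^k=(I-P_C)(c(x^k)+\upsilon_k\hat y^k)$. As $I-P_C$ is nonexpansive, every iterate satisfies
\begin{equation}\label{eq:gradF}
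\norm{\nabla\F(x^k)}\le\upsilon_k\norm{v^k}+\upsilon_k\norm{c'(x^k)}\norm{\hat y^k}.
\end{equation}
Since $v^k\to_K-\nabla f(\bar x)$, the right-hand side tends to zero along $K$.
\end{proof}

\begin{lemma}\label{lem:exact}
Let the error bound hold at $x\in X$ with constant $\kappa$, and let $x$ be a local minimizer over $X$ of a continuously differentiable function $\psi$. Then there is $y\in N_C(c(x))$ with $\nabla\psi(x)+c'(x)^\top y=0$ and $\norm y\le\kappa\norm{\nabla\psi(x)}$.
\end{lemma}
\begin{proof}
Let $a>\norm{\nabla\psi(x)}$, so that $\psi$ is $a$-Lipschitz near $x$. If $w$ is close to $x$ and $p$ is a point of $X$ nearest to $w$, then
\[
\psi(x)\le\psi(p)\le\psi(w)+a\kappa\dist(c(w),C).
\]
Thus $x$ is an unconstrained local minimizer of $\psi+a\kappa\dist(c(\cdot),C)$. The subdifferential of $\dist(\cdot,C)$ at $c(x)$ is $N_C(c(x))\cap B_1(0)$. Fermat's rule and the chain rule therefore give a multiplier of norm at most $a\kappa$. Now let $a\downarrow\norm{\nabla\psi(x)}$ and take an accumulation point of these multipliers.
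\end{proof}

For the next results, we fix $\bar x\in X$, numbers $\kappa,\beta>0$, and a modulus $\omega$ such that, for all $x,w\in B_{3\beta}(\bar x)$,
\begin{equation}\label{eq:local}
\dist(x,X)\le\kappa\dist(c(x),C),\qquad\norm{c'(x)-c'(w)}\le\omega(\norm{x-w}),\qquad\kappa\,\omega(\beta)\le\tfrac12 .
\end{equation}
If the error bound holds at $\bar x$ and $c$ is $C^{1,\omega}$ near $\bar x$, this is achieved by multiplying $\omega$ by a constant and taking $\beta$ small.

Let $x\in B_\beta(\bar x)$. Then $\dist(x,X)\le\beta$, so the points of $X$ nearest to $x$ lie in $B_{2\beta}(\bar x)$. If $z\in C$, $y\in N_C(z)$, and $w\in X\cap B_{3\beta}(\bar x)$, then $\ip{y}{c(w)-z}\le0$, and Taylor's formula yields
\begin{equation}\label{eq:key}
\ip{c'(x)^\top y}{w-x}\le\ip{y}{z-c(x)}+\norm y\,\norm{w-x}\,\omega(\norm{w-x}).
\end{equation}
Our first use of \eqref{eq:key} shows that the multiplier update cannot exceed the order of magnitude of the estimate. For bounded estimates, this is the boundedness result of \cite{AHPS,KK}.

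\begin{lemma}\label{lem:size}
Assume \eqref{eq:local}. Each iterate $x^k\in B_\beta(\bar x)$ of Algorithm~\ref{alg} satisfies
\[
\max\{\norm{y^k},\,W_k/\upsilon_k\}\le4\norm{\hat y^k}+2\kappa\norm{v^k}.
\]
\end{lemma}
\begin{proof}
Put $\Delta:=\norm{y^k-\hat y^k}=W_k/\upsilon_k$. We may assume $\Delta>0$. Let $p\in X$ be nearest to $x^k$, and put $d:=\norm{p-x^k}\le\min\{\beta,\kappa\upsilon_k\Delta\}$. By \eqref{eq:key} with $w=p$,
\[
\upsilon_k\ip{y^k}{y^k-\hat y^k}=\ip{y^k}{c(x^k)-z^k}\le d\bigl(\norm{v^k}+\omega(d)\norm{y^k}\bigr)\le\upsilon_k\Delta\bigl(\kappa\norm{v^k}+\tfrac12\norm{y^k}\bigr).
\]
The left-hand side is at least $\upsilon_k\Delta(\Delta-\norm{\hat y^k})$, and $\norm{y^k}\le\Delta+\norm{\hat y^k}$. Hence $\Delta\le3\norm{\hat y^k}+2\kappa\norm{v^k}$, and the claim follows.
\end{proof}

The next lemma is the central step. It replaces a large multiplier at an almost feasible point by a small multiplier at a nearby feasible point.

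\begin{lemma}\label{lem:exchange}
Assume \eqref{eq:local}. Let $x\in B_\beta(\bar x)$, $z\in C$, $y\in N_C(z)$, and $v:=c'(x)^\top y$. Let $M\ge\max\{1,\norm y,\kappa\norm v\}$, and let $W>0$ satisfy $W\ge\norm{c(x)-z}$. Put
\[
e:=\sqrt{M\,\omega(MW)},\qquad\text{or, alternatively if $m=0$,}\qquad e:=M\,\omega(\kappa W).
\]
If $e\le\min\{1,\omega(\beta)\}$, then there are $\tilde x\in X$ and $\tilde y\in N_C(c(\tilde x))$ with
\[
\omega(\norm{\tilde x-x})\le e/M,\qquad\norm{c'(\tilde x)^\top\tilde y-v}\le10e,\qquad\norm{\tilde y}\le\kappa(\norm v+10e).
\]
\end{lemma}
\begin{proof}
Let $p\in X$ be nearest to $x$, so that $\norm{p-x}\le\kappa W$.

First, let $m=0$ and $e=M\omega(\kappa W)$. The function $\psi:=-\ip{y}{c(\cdot)}$ vanishes on $X$. Lemma~\ref{lem:exact} at $p$ gives $\tilde y$ with $c'(p)^\top\tilde y=c'(p)^\top y$ and $\norm{\tilde y}\le\kappa\norm{c'(p)^\top y}$. Since $\norm{c'(p)^\top y-v}\le M\omega(\norm{p-x})\le e$, we can take $\tilde x:=p$.

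Second, let $e=\sqrt{M\omega(MW)}$, and put $t:=MW/e$. From $e\le1$ and \eqref{eq:scaling}, we get
\[
\omega(t)\le\omega(MW)/e=e/M\le\omega(\beta),
\]
so $t\le\beta$. Moreover, $\norm{p-x}\le\kappa MW=\kappa et\le t/2$. By \eqref{eq:key},
\[
\ip{v}{w-x}\le MW+Mt\,\omega(t)\le2et\qquad\forall w\in X\cap B_t(x).
\]
Let $\tilde x$ minimize
\[
\psi(w):=-\ip{v}{w-x}+\frac{5e}{t}\norm{w-x}^2
\]
over the nonempty compact set $X\cap B_t(x)$. Every $w\in X$ with $\norm{w-x}=t$ has $\psi(w)\ge3et$, whereas
\[
\psi(p)\le\kappa\norm vW+\tfrac54et\le\tfrac94et .
\]
Thus $\norm{\tilde x-x}<t$, and $\tilde x\in B_{2\beta}(\bar x)$ is a local minimizer of $\psi$ over $X$. As $\norm{\nabla\psi(\tilde x)+v}\le10e$, Lemma~\ref{lem:exact} provides $\tilde y$.
\end{proof}

\subsection{Stationarity under error bounds}\label{sec:sufficient}

Lemma~\ref{lem:exchange} leads to a stationarity criterion that does not depend on how the sequences were generated.

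\begin{proposition}\label{prop:criterion}
Assume \eqref{eq:local}. Let $x^k\to\bar x$, $z^k\in C$, $y^k\in N_C(z^k)$, and $c'(x^k)^\top y^k\to v$. Put $M_k:=1+\norm{y^k}$ and $W_k:=\norm{c(x^k)-z^k}$. Suppose that $M_k\,\omega(M_kW_k)\to0$, or that $m=0$ and $M_k\,\omega(W_k)\to0$. Then $v=c'(\bar x)^\top\bar y$ for some $\bar y\in N_C(c(\bar x))$ with $\norm{\bar y}\le\kappa\norm v$.
\end{proposition}
\begin{proof}
Choose $A\ge1$ with $A\ge\kappa\norm{c'(x^k)^\top y^k}$ for all $k$. We apply Lemma~\ref{lem:exchange} with $M=AM_k$ and $W=W_k$. If $W_k=0$, we take instead $W>0$ with $M_k\omega(M_kW)\le1/(k+1)$. By \eqref{eq:scaling}, the corresponding numbers $e$ tend to zero. For large $k$, we thus obtain $\tilde x^k\in X$ and $\tilde y^k\in N_C(c(\tilde x^k))$ with
\[
\tilde x^k\to\bar x,\qquad c'(\tilde x^k)^\top\tilde y^k\to v,\qquad\limsup_{k\to\infty}\norm{\tilde y^k}\le\kappa\norm v .
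\]
Any accumulation point $\bar y$ of $\{\tilde y^k\}$ has the required properties.
\end{proof}

For locally Lipschitz $c'$, the hypothesis reads $(1+\norm{y^k})^2W_k\to0$, which can be monitored during a run. We now state the main result.

\begin{theorem}\label{thm:main}
Let $\{x^k\}$ be generated by Algorithm~\ref{alg} with $\varepsilon_k\to0$. Let $\bar x$ be an accumulation point at which the extended error bound holds, and let $c$ be $C^{1,\omega}$ near $\bar x$. Suppose that
\begin{equation}\label{eq:G}\tag{G}
r_j\,\omega(\gamma^jr_j^2)\to0,
\end{equation}
or that $m=0$ and
\begin{equation}\label{eq:Geq}\tag{G$_=$}
r_j\,\omega(\gamma^jr_j)\to0 .
\end{equation}
Then $\bar x$ is feasible and stationary for \eqref{eq:NLP}. It has a multiplier of norm at most $\kappa\norm{\nabla f(\bar x)}$, where $\kappa$ is the constant of the error bound at $\bar x$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:feas}, $\nabla\F(\bar x)=0$. Hence $\bar x\in X$, and the error bound holds at $\bar x$. Conditions \eqref{eq:G} and \eqref{eq:Geq} are unchanged if $\omega$ is multiplied by a constant, so we may assume \eqref{eq:local}.

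Let $x^k\to_K\bar x$. Then $v^k\to_K-\nabla f(\bar x)$ by \eqref{eq:basic}. Since $Y$ is bounded and $\varrho_k\ge1$, Lemma~\ref{lem:size} gives a constant $A$ such that
\[
M_k:=1+\norm{y^k}\le A\varrho_k,\qquad W_k\le A\upsilon_k\varrho_k
\]
for all large $k\in K$. It remains to verify the hypothesis of Proposition~\ref{prop:criterion} along $K$.

If $u(k)$ is eventually constant, then $\{M_k\}_{k\in K}$ is bounded and $W_k\to0$, so the hypothesis holds. Otherwise, $j:=u(k)\to\infty$, and \eqref{eq:scaling} yields
\begin{align*}
M_k\,\omega(M_kW_k)&\le A\max\{1,A^2\upsilon_0\}\;r_j\,\omega(\gamma^jr_j^2),\\
M_k\,\omega(W_k)&\le A\max\{1,A\upsilon_0\}\;r_j\,\omega(\gamma^jr_j).
\end{align*}
The hypothesis now follows from \eqref{eq:G} or \eqref{eq:Geq}, respectively.
\end{proof}

The theorem does not assert that $\{y^k\}_{k\in K}$ is bounded, and this can fail. If $h_1\equiv0$, for example, then $\lambda_1^k=\hat\lambda^k_1$ may be as large as the safeguard allows.

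\begin{remark}\label{rem:composite}
The objective enters the proof only through the convergence of $\{v^k\}_{k\in K}$. Consider, as in \cite{KK}, an objective $f+\varphi$ with $\varphi$ locally Lipschitz. Replace \eqref{eq:sub} by $\norm{\nabla f(x^k)+s^k+v^k}\le\varepsilon_k$, where $s^k$ lies in the limiting subdifferential $\partial\varphi(x^k)$. Along a subsequence of $K$, we have $s^k\to s\in\partial\varphi(\bar x)$, and hence $v^k\to-\nabla f(\bar x)-s$. The same proof gives M-stationarity,
\[
0\in\nabla f(\bar x)+\partial\varphi(\bar x)+c'(\bar x)^\top N_C(c(\bar x)).
\]
\end{remark}

\subsection{Necessity of the growth conditions}\label{sec:necessary}

Neither \eqref{eq:G} nor \eqref{eq:Geq} can be weakened, whatever the modulus and the remaining parameters are.

\begin{theorem}\label{thm:sharp}
Fix $\upsilon_0,\zeta>0$, $\tau,\gamma\in(0,1)$, a growth law $\{r_j\}$, and a modulus $\omega$. Suppose that
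\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item \eqref{eq:G} fails and $(n,m,\ell)=(1,1,0)$, or
\item \eqref{eq:Geq} fails and $(n,m,\ell)=(2,0,2)$.
\end{enumerate}
Then there is an instance of \eqref{eq:NLP} with the following properties. The objective is $C^\infty$, $c$ is $C^{1,\omega}$ near every point, and the error bound holds at every feasible point. Algorithm~\ref{alg} with \eqref{eq:box}, the projection rule, and $\varepsilon_k=0$ has a run in which $\{x^k\}$ is bounded, each $x^k$ is a local minimizer of $\AL_{\upsilon_k}(\cdot,\hat y^k)$, and some feasible accumulation point is not stationary.
\end{theorem}
\begin{proof}
Put $\pi_j:=\gamma^j\upsilon_0$ and $R_j:=\zeta r_j$. Then $\pi_jR_j\to0$. Also $R_j\to\infty$, because bounded growth laws satisfy both conditions. Let $\mathbf 1$ be the all-ones vector. We will construct an instance for which the origin is feasible and not stationary, together with a point $x^\circ$ and an infinite set $J\subseteq\N$, such that:
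\begin{enumerate}[label=(P\arabic*),itemsep=0pt,leftmargin=3.5em]
\item near $x^\circ$, the function $f$ is constant and $c\equiv\mathbf 1$;
\item for $j\in J$, the function $\AL_{\pi_j}(\cdot,R_j\mathbf 1)$ has a local minimizer $b^j$, and $b^j\to_J0$.
\end{enumerate}

$\triangleright$ \emph{The run.} After thinning out $J$, we may assume that it contains neither $0$ nor two consecutive integers, and that $1/\pi_{j-1}\ge2R_j$ for $j\in J$. Put $x^k:=b^j$ if $j:=u(k)\in J$ and $k$ is the first index with $u(k)=j$. Put $x^k:=x^\circ$ in all other iterations.

By (P1), $x^\circ$ is a local minimizer of every subproblem. In an iteration of the first kind, $u(k-1)=j-1\notin J$. Hence $x^{k-1}=x^\circ$, and each component of $y^{k-1}$ is at least $1/\pi_{j-1}-R_{j-1}\ge R_j$. The projection rule gives $\hat y^k=R_j\mathbf 1$, so $b^j$ is a local minimizer of the $k$th subproblem. The run is therefore admissible, and it is bounded.

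If $u(k)$ were eventually constant, then $x^k=x^\circ$ and $V_k=V_{k-1}>0$ for all large $k$, contradicting Step~3. Thus $u(k)$ takes every value in $\N$, and the origin is an accumulation point.

\smallskip
$\triangleright$ \emph{The instance in case (a).} By \eqref{eq:scaling}, there are $\sigma\in(0,1/4]$ and an infinite set $J$ with $R_j\,\omega(\pi_jR_j^2)\ge2\sigma$ for $j\in J$. Let $G(x):=\int_0^{|x|}\omega(t)\,\mathrm dt$, and note that $|G'(x)-G'(w)|\le2\omega(|x-w|)$. Define
\[
f(x):=\sigma x,\qquad g(x):=-G(x)\qquad\text{for }x\ge-1 .
\]
Extend $f$ to a $C^\infty$ function that is constant on $(-\infty,-2]$. On $(-\infty,-1]$, let $g$ be a $C^\infty$ function that matches the value and the derivative at $-1$, equals $1$ on $(-\infty,-2]$, and has exactly one zero, which is simple. Then $X$ is a half-line, and MFCQ holds at its endpoint. Hence the error bound holds at every point of $X$. The origin is feasible, and it is not stationary because $f'(0)=\sigma$ and $g'(0)=0$. Property (P1) holds with $x^\circ:=-3$.

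For $j\in J$, define $s_j,t_j>0$ by $\omega(s_j)=2\sigma/R_j$ and $G(t_j)=\pi_jR_j$. Then $t_j\to_J0$ and $s_j\le\pi_jR_j^2$, so that
\[
G(s_j)<s_j\,\omega(s_j)\le2\sigma\pi_jR_j\le\pi_jR_j/2 .
\]
In particular, $s_j<t_j$. The derivative of $\AL_{\pi_j}(\cdot,R_j)$ at $x>0$ is
\[
\sigma-\max\{0,R_j-G(x)/\pi_j\}\,\omega(x).
\]
It is negative at $s_j$ and equals $\sigma$ at $t_j$. Hence $(s_j,t_j)$ contains a local minimizer $b^j$, which proves (P2).

\smallskip
$\triangleright$ \emph{The instance in case (b).} Put $t_j:=\pi_jR_j$. There are $\sigma>0$ and an infinite set $J$ with $R_j\,\omega(t_j)\ge\sigma$ for $j\in J$. We may assume that $t_j\le1/2$ and $t_{j'}\le t_j/4$ whenever $j<j'$ belong to $J$. With $b^j:=(t_j,0)$, the balls $B_{t_j/2}(b^j)$ are then disjoint and lie in $\{x\mid x_1>0\}$. Let $\vartheta$ be a $C^\infty$ function with support in $B_{1/2}(0)$ and $\vartheta(x)=x_2$ near the origin. Define
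\[
H:=\sum_{j\in J}H_j,\qquad H_j(x):=\frac{t_j}{R_j}\,\vartheta\Bigl(\frac{x-b^j}{t_j}\Bigr).
\]
The supports are disjoint and $1/R_j\to0$, so the series converges uniformly together with its gradient. For a constant $A$ that depends only on $\vartheta$, the bound $1/R_j\le\omega(t_j)/\sigma$ and \eqref{eq:scaling} give
\[
\norm{\nabla H_j(x)-\nabla H_j(w)}\le\frac A{R_j}\min\Bigl\{1,\frac{\norm{x-w}}{t_j}\Bigr\}\le\frac A\sigma\,\omega(\norm{x-w}).
\]
At most two indices contribute to $\nabla H(x)-\nabla H(w)$. Hence $H$ is $C^{1,\omega}$. Moreover, $H$ and $\nabla H$ vanish where $x_1\le0$.

Let $\chi\colon\R\to[0,1]$ be $C^\infty$ with $\chi=1$ on $(-\infty,-2]$ and $\chi=0$ on $[-1,\infty)$. Put
\[
h_1(x):=-x_1(1-\chi(x_1))+\chi(x_1),\qquad h_2(x):=H(x)+\chi(x_1),
\]
and let $f$ be a $C^\infty$ function with support in $B_2(0)$ and $f(x)=-x_2$ on $B_1(0)$. Then $X=\{x\mid x_1=0\}$. The error bound holds at every point of $X$, since $\dist(x,X)=|h_1(x)|$ for $x_1\ge-1$. The origin is not stationary, because $\nabla f(0)=(0,-1)$, $\nabla h_1(0)=(-1,0)$, and $\nabla h_2(0)=0$. Property (P1) holds with $x^\circ:=(-3,0)$. Finally, for $x$ near $b^j$,
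\[
\AL_{\pi_j}(x,R_j\mathbf 1)=-x_2+\frac1{2\pi_j}(t_j-x_1)^2+\frac1{2\pi_j}\Bigl(\frac{x_2}{R_j}+t_j\Bigr)^2 .
\]
This strictly convex quadratic has zero gradient at $b^j$, which proves (P2).
\end{proof}

Call a growth law \emph{safe} for a class of problems if, for every problem in the class and every run of Algorithm~\ref{alg} with \eqref{eq:box} and $\varepsilon_k\to0$, all feasible accumulation points satisfying the error bound are stationary. The two theorems give the table from the introduction.

\begin{corollary}\label{cor:thresholds}
The following statements hold whether or not the projection rule is imposed.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $\nu\in(0,1]$. The geometric law is safe for the problems with locally $\nu$-H\"older continuous $c'$ if and only if $\eta<\gamma^{(1+\nu)/(1+2\nu)}$. It is safe for those among them with $m=0$ if and only if $\eta<\gamma^{1/(1+\nu)}$.
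\item A growth law is safe for all problems \eqref{eq:NLP}, or for all those with $m=0$, if and only if it is bounded.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\omega(t)=t^\nu$ and the geometric law, the sequences in \eqref{eq:G} and \eqref{eq:Geq} are $(\eta^{1+2\nu}/\gamma^{1+\nu})^j$ and $(\eta^{1+\nu}/\gamma)^j$. This proves (i).

A bounded law satisfies \eqref{eq:G} for every modulus. For an unbounded law, choose $j_1<j_2<\cdots$ with $r_{j_i}\ge2^i$. Then
\[
\omega(t):=t+\sum_{i\ge1}2^{-i}\min\bigl\{1,\,t/(\gamma^{j_i}r_{j_i})\bigr\}
\]
is a modulus with $r_{j_i}\omega(\gamma^{j_i}r_{j_i})\ge1$ for all $i$, so Theorem~\ref{thm:sharp}(b) applies.
\end{proof}

Note that the unbounded law $r_j=j+1$ satisfies \eqref{eq:G} for all H\"older moduli at once.

\subsection{The presence of strong quasinormality}\label{sec:QN}

We now compare Theorem~\ref{thm:main} with \cite[\S3.3]{BDM}. There, \emph{extended strong quasinormality} is said to hold at $\bar x\in\R^n$ if no nonzero $y=(\mu,\lambda)$ has both of the following properties:
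\begin{itemize}[itemsep=0pt]
\item $c'(\bar x)^\top y=0$, $\mu\ge0$, and $\mu^\top\min\{0,g(\bar x)\}=0$;
\item for each $i$ with $y_i\ne0$, the function $y_ic_i$ takes positive values in every neighborhood of $\bar x$.
\end{itemize}
Call a constraint \emph{void} at $\bar x$ if it is satisfied on a whole neighborhood of $\bar x$.

\begin{lemma}\label{lem:QN}
Let extended strong quasinormality hold at $\bar x$, and let $\nabla\F(\bar x)=0$. Then $\bar x\in X$, and the constraints that are not void satisfy MFCQ at $\bar x$. In particular, extended strong quasinormality implies the extended error bound.
\end{lemma}
\begin{proof}
The vector $(\max\{0,g(\bar x)\},h(\bar x))$ has both properties above. It therefore vanishes, and $\bar x\in X$.

If an equality constraint $c_i$ is not void, then $\nabla c_i(\bar x)\ne0$. Otherwise, the $i$th unit vector or its negative would have both properties. Hence $c_i$ takes both signs in every neighborhood of $\bar x$. An inequality constraint that is not void takes positive values in every such neighborhood. Consequently, each $y\in N_C(c(\bar x))$ with $c'(\bar x)^\top y=0$ that vanishes on the void indices has both properties, so $y=0$. This is MFCQ for the remaining constraints. It implies the error bound \cite{Robinson}, because void constraints affect neither $X$ nor $\dist(c(\cdot),C)$ near $\bar x$.
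\end{proof}

Thus Theorem~\ref{thm:main} applies under the qualification condition of \cite{BDM}. The additional assumption on the iterates made there implies the following condition.
\begin{enumerate}[label=(S),leftmargin=3em]
\item Whenever $\{y_i^k\}_{k\in K}$ is unbounded, $x^k$ violates the $i$th constraint for infinitely many $k\in K$.
\end{enumerate}
Case (i) of the next result recovers the theorem of \cite{BDM}. Case (ii) allows elastic safeguards for the equality constraints, which answers the question at the end of \cite[\S3.3]{BDM}. No condition on the growth law or the modulus is needed.

\begin{theorem}\label{thm:QN}
Consider a run of Algorithm~\ref{alg} with $\varepsilon_k\to0$ and $x^k\to_K\bar x$, and let extended strong quasinormality hold at $\bar x$. Suppose that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item condition \textup{(S)} holds, or
\item the projection rule is used and $x^k\to\bar x$.
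\end{enumerate}
Then $\{y^k\}_{k\in K}$ is bounded, $\bar x$ is stationary, and every accumulation point of $\{y^k\}_{k\in K}$ is a multiplier for $\bar x$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:feas} and~\ref{lem:QN}, $\bar x\in X$ and $z^k\to_Kc(\bar x)$. Let the $i$th constraint be void at $\bar x$. In case (i), $\{y_i^k\}_{k\in K}$ is bounded by (S). In case (ii), $x^k$ satisfies this constraint for all large $k$. Then $|y_i^k|\le|\hat y_i^k|\le|y_i^{k-1}|$ by \eqref{eq:update} and the projection rule, so $\{y_i^k\}$ is bounded again.

Suppose that $\norm{y^k}\to\infty$ along a subsequence of $K$. Along it, $y^k/\norm{y^k}$ accumulates at a unit vector $y\in N_C(c(\bar x))$ that vanishes on the void indices and, by \eqref{eq:basic}, satisfies $c'(\bar x)^\top y=0$. This contradicts Lemma~\ref{lem:QN}. Hence $\{y^k\}_{k\in K}$ is bounded, and the other claims follow by taking limits in \eqref{eq:basic}.
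\end{proof}

\section{Complexity analysis}\label{sec:complexity}

Because Lemma~\ref{lem:exchange} is quantitative, Theorem~\ref{thm:main} has a counterpart with an iteration bound. It gives exact feasibility, exact complementarity, and a multiplier whose size does not grow with the accuracy. Besides the test in Step~3, we consider the variant
\begin{equation}\label{eq:record}
V_k\le\tau\min_{-1\le i<k}V_i .
\end{equation}
Comparing the infeasibility with a stored target is an old idea, see \cite{Powell,CGT}. Theorems~\ref{thm:main} and~\ref{thm:QN} remain valid with \eqref{eq:record}, since their proofs use Step~3 only to get $W_k\to0$ when $u(k)$ is eventually constant.

\begin{theorem}\label{thm:complexity}
Let $\nabla f$ and $c'$ be locally Lipschitz, let $\Omega\subseteq\R^n$ be compact, and let the error bound hold at every point of $X\cap\Omega$. Fix $\theta\in(0,1)$ and the parameters of Algorithm~\ref{alg}, using the geometric law with $\eta<\gamma^{2/3}$, or with $\eta<\gamma^{1/2}$ if $m=0$. Then there are constants $A,N,\kappa,\delta,\bar\epsilon>0$ with the following property.

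For every $\epsilon\in(0,\bar\epsilon]$ and every run with $\{x^k\}\subseteq\Omega$ and $\varepsilon_k=\max\{\epsilon,\theta^k\}$, there is $k\le N\log^2(1/\epsilon)$ with $u(k)\le N\log(1/\epsilon)$ for which one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item There are $\tilde x\in X$ and $\tilde y\in N_C(c(\tilde x))$ such that
\[
\norm{\tilde x-x^k}\le A\epsilon,\qquad\norm{\nabla f(\tilde x)+c'(\tilde x)^\top\tilde y}\le A\epsilon,\qquad\norm{\tilde y}\le\kappa\norm{\nabla f(\tilde x)}+A\epsilon .
\]
\item $\norm{\nabla\F(x^k)}\le\epsilon$ and $\dist(c(x^k),C)>\delta$.
\end{enumerate}
If Step~3 uses \eqref{eq:record}, one can take $k\le N\log(1/\epsilon)$.
\end{theorem}
\begin{proof}
All constants below are independent of $\epsilon$ and of the run. Cover $X\cap\Omega$ by the interiors of finitely many balls $B_\beta(\bar x)$, each satisfying \eqref{eq:local} with a linear modulus. Let $\kappa$ be an upper bound for their error bound constants. Choose $\bar\epsilon\le1/2$ below all the associated numbers $\omega(\beta)$. By compactness, there is $\delta>0$ such that each $x\in\Omega$ with $\dist(c(x),C)\le\delta$ lies in one of the balls.

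By \eqref{eq:basic}, the vectors $v^k$ are uniformly bounded. Also, $V_k\le\dist(c(x^k),C)+\upsilon_k\norm{\hat y^k}\le\bar V$ for a constant $\bar V$ and all $k\in\N$. Put $k_0:=\lceil\log\epsilon/\log\theta\rceil\ge1$, so that $\varepsilon_k=\epsilon$ for $k\ge k_0$.

\smallskip
$\triangleright$ Suppose that $k\ge k_0$ and $\dist(c(x^k),C)\le\delta$. By Lemma~\ref{lem:size}, there is a constant $A_1$ such that $M=A_1\varrho_k$ is admissible in Lemma~\ref{lem:exchange} and $W_k\le\upsilon_kM$. If some admissible $W$ gives $e\le\epsilon$, then (i) follows, for a suitable constant $A$, from that lemma, \eqref{eq:basic}, and the Lipschitz continuity of $\nabla f$ on bounded sets.

\smallskip
$\triangleright$ The choice $W=\upsilon_kM$ gives $e=O((\eta^3/\gamma^2)^{u(k)/2})$ in general, and $e=O((\eta^2/\gamma)^{u(k)})$ if $m=0$. Moreover, $\norm{\nabla\F(x^k)}=O(\eta^{u(k)})$ for every iterate, by \eqref{eq:gradF}. Hence there is an integer $U=O(\log(1/\epsilon))$ such that (i) or (ii) holds whenever $k\ge k_0$ and $u(k)\ge U$.

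If $u(k)<U$, then $A_1\varrho_k$ is bounded by a fixed power of $1/\epsilon$. So there is a constant $q$ such that, in this case, $V_k\le\epsilon^q$ implies $\dist(c(x^k),C)\le\delta$ and, with $W=\sqrt2\,\epsilon^q$, also $e\le\epsilon$. For $k\ge k_0$, this gives (i).

\smallskip
$\triangleright$ It remains to bound the first $k\ge k_0$ with $u(k)\ge U$ or $V_k\le\epsilon^q$. Choose an integer $S=O(\log(1/\epsilon))$, $S\ge1$, with $\tau^S\bar V\le\epsilon^q$. From iteration $k_0$ until such an index is reached, the test in Step~3 fails at most $U$ times, and it never succeeds $S$ times in a row. Thus $k\le k_0+(U+1)S$ and $u(k)\le\max\{k_0,U\}$.

With \eqref{eq:record}, the smallest value of $V_i$ seen so far never increases, and each success reduces it at least by the factor $\tau$. There are then fewer than $S$ successes in this range altogether, so $k\le k_0+U+S$.
\end{proof}

Example~\ref{ex:simple} shows that the theorem fails for $\eta\ge\gamma^{2/3}$ when inequality constraints are present.

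\section{Polynomial examples}\label{sec:examples}

The instances in Theorem~\ref{thm:sharp} were built from a given growth law. We now show that the threshold $\gamma^{2/3}$ already appears for simple polynomial programs, so additional smoothness does not raise it. In this section, $Y=[0,\zeta]$, and we use the geometric law with $\eta\in[\gamma^{2/3},1)$. Then
\begin{equation}\label{eq:cube}
\upsilon_k(\zeta\varrho_k)^3=\upsilon_0\zeta^3(\eta^3/\gamma^2)^{u(k)}\ge\upsilon_0\zeta^3\qquad\forall k\in\N .
\end{equation}

In the first example, the whole sequence converges to a nonstationary point.

\begin{example}\label{ex:simple}
Let $f(x)=x$, $g(x)=-x^2$, and $\upsilon_0\zeta^3\ge8$. Then $X=\R$, and the error bound holds everywhere. Pick $\hat\mu^k:=\zeta\varrho_k$, and put $s_k:=(\upsilon_k\hat\mu^k)^{1/2}$. The derivative of $\AL_{\upsilon_k}(\cdot,\hat\mu^k)$ is
\[
1-2x\max\{0,\hat\mu^k-x^2/\upsilon_k\}.
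\]
By \eqref{eq:cube}, it is at most $1-\frac34\sqrt8<0$ at $s_k/2$, and it equals $1$ at $s_k$. Let $x^k$ be the smallest local minimizer in $(s_k/2,s_k)$. Then $V_k=(x^k)^2>0$ depends only on $u(k)$, so $u(k)\to\infty$ and $x^k\to0$.

The usual approximate KKT test is eventually passed for every tolerance. However, $f'(\tilde x)+g'(\tilde x)\tilde y=1$ for all $\tilde x\in\R$ and $\tilde y\in N_C(g(\tilde x))$. For small $\epsilon$, neither alternative of Theorem~\ref{thm:complexity} ever occurs.
\end{example}

The second example uses the projection rule and has coercive subproblems. In addition, each iterate has a lower subproblem value than its predecessor, as a warm-started descent method would require.

\begin{proposition}\label{prop:poly}
Let $\upsilon_0,\zeta>0$, $\gamma<\min\{\tau,1/6\}$, and $\eta\in[\gamma^{2/3},1)$. For sufficiently large $D>0$, consider
\[
\operatorname*{minimize}_x\quad x-x^3\quad\text{subject to}\quad D\,x^2(x-1)^3\le0 .
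\]
For a suitable $\hat\mu^0$, Algorithm~\ref{alg} with the projection rule and $\varepsilon_k=0$ has a run such that each $x^k$ is a strict local minimizer of $L_k:=\AL_{\upsilon_k}(\cdot,\hat\mu^k)$, $L_k(x^k)<L_k(x^{k-1})$ for all $k\ge1$, and $x^{2i}\to0$. The origin satisfies the error bound and extended strong quasinormality, but it is not stationary.
\end{proposition}
\begin{proof}
We have $X=(-\infty,1]$. The constraint is void at the origin, $f'(0)=1$, and $g'(0)=0$. This proves the last claim.

Replacing $(D,\upsilon_k,\hat\mu^k,\zeta)$ by $(1,\upsilon_k/D^2,D\hat\mu^k,D\zeta)$ changes neither the subproblems nor the outcome of Step~3. We may therefore assume that $D=1$, that $\upsilon_0\zeta^3\ge8$, and that $\upsilon_0$ is as small as needed.

Put $a:=(2/3)^{3/5}$. We construct the run so that every even $k$ satisfies
\begin{equation}\label{eq:induction}
\upsilon_k=\gamma^{k/2}\upsilon_0,\qquad2\upsilon_k^{-1/3}\le\hat\mu^k\le a\,\upsilon_k^{-2/5},\qquad\upsilon_k\hat\mu^k\le\tau V_{k-1}.
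\end{equation}
For $k=0$, take $\hat\mu^0:=2\upsilon_0^{-1/3}\le\zeta$. Now let \eqref{eq:induction} hold for some even $k$, and write $\upsilon:=\upsilon_k$. The symbol $\sim$ means that the quotient of the two sides tends to $1$ as $\upsilon\to0$, uniformly subject to \eqref{eq:induction}. Each $L_k$ consists of finitely many nonconstant polynomial pieces, so all its local minimizers are strict.

\smallskip
$\triangleright$ \emph{Iteration $k$.} Put $s:=(\upsilon\hat\mu^k)^{1/2}$, so that $\sqrt2\,\upsilon^{1/3}\le s\le\upsilon^{3/10}$ and $s\hat\mu^k\ge\sqrt8$. On $[s/2,2s]$, we have $f'(x)\sim1$, $g(x)\sim-x^2$, and $g'(x)\sim-2x$. As in Example~\ref{ex:simple}, this gives $L_k'(s/2)<0$. Near $2s$, we have $L_k=f$, so $L_k'(2s)>0$. Let $x^k$ minimize $L_k$ over $[s/2,2s]$. It is an interior point of this interval, and
\begin{equation}\label{eq:even}
L_k(x^k)\le f(2s)\le2\upsilon^{3/10},\qquad\mu^k=-\frac{f'(x^k)}{g'(x^k)}\le\upsilon^{-1/3}.
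\end{equation}
Since $0\le\mu^k\le\hat\mu^k$, we get $V_k\le\upsilon\hat\mu^k\le\min\{\tau V_{k-1},a\upsilon^{3/5}\}$. Hence $\upsilon_{k+1}=\upsilon$ and $\hat\mu^{k+1}=\mu^k$.

\smallskip
$\triangleright$ \emph{Iteration $k+1$.} The function $L_{k+1}$ is coercive, and $L_{k+1}'(1)=-2$. Let $x^{k+1}=1+t$ minimize it over $[1,\infty)$. Then $t>0$. At $x=x^{k+1}$, we have $g'(x)\ge3x^2t^2$ and $-f'(x)\le3x^2$, so
\[
t^3/\upsilon\le\hat\mu^{k+1}+g(x)/\upsilon=\mu^{k+1}=-f'(x)/g'(x)\le t^{-2}.
\]
Thus $t\le\upsilon^{1/5}$ and $\mu^{k+1}\sim2/(3t^2)$. In particular, $\hat\mu^{k+1}\le\upsilon^{-1/3}$ is negligible compared with $\mu^{k+1}$. It follows that $t^3/\upsilon\sim2/(3t^2)$, that is,
\begin{equation}\label{eq:odd}
t^5\sim\tfrac23\upsilon,\qquad V_{k+1}=g(x^{k+1})\sim\upsilon\mu^{k+1}\sim a\,\upsilon^{3/5}.
\end{equation}
Hence $V_{k+1}>\tau V_k$ and $\upsilon_{k+2}=\gamma\upsilon$. The next estimate is $\hat\mu^{k+2}=\min\{\mu^{k+1},\zeta\varrho_{k+2}\}$. By \eqref{eq:cube} and \eqref{eq:odd}, it lies between $2(\gamma\upsilon)^{-1/3}$ and $a(\gamma\upsilon)^{-2/5}$. Also, $\upsilon_{k+2}\hat\mu^{k+2}\le\gamma\upsilon\mu^{k+1}\sim\gamma V_{k+1}$ and $\gamma<\tau$. Therefore \eqref{eq:induction} holds for $k+2$.

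\smallskip
$\triangleright$ \emph{Descent.} We have $f(x^{k+1})\sim-2t$, and \eqref{eq:odd} gives $\upsilon(\mu^{k+1})^2\sim g(x^{k+1})^2/\upsilon\sim2t/3$. Consequently,
\[
L_{k+1}(x^{k+1})=f(x^{k+1})+\tfrac\upsilon2(\mu^{k+1})^2\sim-\tfrac53t
\]
is negative, while $L_{k+1}(x^k)\ge f(x^k)>0$. Furthermore,
\[
L_{k+2}(x^{k+1})\ge f(x^{k+1})+\frac{g(x^{k+1})^2}{2\gamma\upsilon}\sim\Bigl(\frac1{3\gamma}-2\Bigr)t .
\]
As $\gamma<1/6$, the right-hand side is positive and of order $\upsilon^{1/5}$. By \eqref{eq:even} for $k+2$, we have $L_{k+2}(x^{k+2})\le2\upsilon^{3/10}$, which is smaller. Finally, $0<x^{2i}\le2(\gamma^i\upsilon_0)^{3/10}\to0$.
\end{proof}

Proposition~\ref{prop:poly} covers $\gamma=0.1$, $\tau=0.5$, and $\eta=0.3$. For these parameters, the assumption on the iterates in \cite[\S3.3]{BDM} cannot be dropped. With $\eta=0.2$, or with a rigid safeguard, Theorem~\ref{thm:main} shows that no run on the same problem with $\varepsilon_k\to0$ accumulates at the origin.

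\section{Conclusions}\label{sec:conclusions}

An elastic safeguard retains the stationarity guarantee of a rigid one under error bounds exactly when it satisfies \eqref{eq:G}, or \eqref{eq:Geq} in the absence of inequalities. For smooth equality constrained problems, this covers the whole range $\eta\in(\gamma,\sqrt\gamma)$ proposed in \cite{BDM}. A single inequality constraint reduces the safe range to $\eta<\gamma^{2/3}$, which makes it a natural choice for general-purpose solvers. Our negative results are worst-case statements about admissible subproblem solutions, and those with the projection rule involve a second accumulation point. They do not indicate how often a particular inner solver behaves in this way.

\end{document}
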